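# Limits of Multi-output Bayesian Quadrature in a Matérn Model with Unknown Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-output Bayesian quadrature shares function evaluations between related integrals. We study how much this can achieve when the relation has to be learnt from those same evaluations. We consider $D$ integrands on a cube, formed from latent Matérn processes with unknown independent Gaussian loadings, and an average budget of $N$ exact evaluations per integrand. Suppose that $D\ge N^{1+\varepsilon}$, that $N$ exceeds a constant and that the Matérn parameter $\nu$ is not an integer. We prove that the optimal mean squared error, relative to separate quadrature, is given by the distortion–rate function of the latent variances at a rate of order $N\log D$. This holds up to constant factors and additive terms polynomially small in $D$. The lower bound covers all sequential and nonlinear algorithms, and a two-stage rule attains it. For latent functions of equal variance, sequential designs can therefore exploit order $N\log D$ of them, and fixed designs only order $N$. The restriction on $\nu$ is necessary: for integer $\nu$, an average of $\nu+2$ evaluations at very close nodes suffices to exploit $o(\sqrt D)$ latent functions.

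## 1. Introduction

Bayesian quadrature (O'Hagan, 1991; Briol et al., 2019) computes an integral by conditioning a Gaussian process model of the integrand on finitely many values. Xi, Briol and Girolami (2018) extended it to $D$ integrands by using a matrix-valued kernel. For a separable kernel $Bc(x,x')$ and a common set of $N$ nodes, they obtained the convergence rate of a single integral. They anticipated much larger gains for problems with thousands of correlated integrands and a few dozen evaluations of each, and left the choice of nodes open.

Such gains are available when $B$ is known and has low rank, since a few densely sampled integrands then determine the rest. Often, however, $B$ must be estimated. Xi et al. use empirical Bayes for this in their multi-fidelity experiments, and point out that a small $N$ makes it difficult. This raises the question of whether a better estimator or a better design could recover the gains.

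In this paper we answer the question for the linear model of coregionalization with Gaussian loadings, when $D\ge N^{1+\varepsilon}$ and $N$ exceeds a constant. Suppose there are $R$ latent Matérn processes of equal variance. With known loadings, sharing gives an unbounded improvement whenever $R=o(D)$. With unknown loadings, no fixed design gains more than a constant factor once $R\ge4N$. For non-integer $\nu$, sequential designs give an unbounded improvement as $D\to\infty$ exactly when $R=o(N\log D)$. We prove corresponding bounds for arbitrary latent variances.

The main difficulty is the sequential lower bound. An algorithm may cluster its nodes at arbitrarily small, data-dependent scales and use unbounded weights, so a union bound over quadrature rules is unavailable. We show that clustering is of limited use when $\nu$ is not an integer. For integer $\nu$, we give an algorithm that uses it to break the bound.

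## 2. Methodology

**Bayesian quadrature.** Let $\Pi$ be the uniform measure on $\mathcal X=[0,1]^p$. Fix $\nu>0$, put $\alpha=\nu+p/2$ and $s=2\alpha/p>1$, and consider the Matérn kernel
$$c(x,x')=(2\pi)^{-p}\int_{\mathbb R^p}e^{i\xi\cdot(x-x')}(1+|\xi|^2)^{-\alpha}\,d\xi .$$
Its reproducing kernel Hilbert space is the Sobolev space $\mathcal H=H^\alpha(\mathbb R^p)$. For a linear functional $\ell$, we write $\|\ell\|$ for the dual norm. It is also the standard deviation of $\ell[g]$ for $g\sim\mathcal{GP}(0,c)$.

The Bayesian quadrature (BQ) rule on a node set $S$ is the orthogonal projection of $\Pi$ onto $\mathrm{span}\{\delta_x:x\in S\}$. For real $m\ge1$, let $X_m$ be the midpoint grid with $\lfloor m^{1/p}\rfloor^p$ points, and let $Q_m$ be its BQ rule. The classical bounds (Novak, 1988; Novak and Triebel, 2006) are
$$\|\Pi-Q_m\|^2\le Cm^{-s},\qquad \|\Pi-Q\|^2\ge C^{-1}m^{-s},\tag{1}$$
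where $Q$ is any rule with at most $m$ nodes. Constants $C$ may change from line to line. Unless stated otherwise, they depend only on $p$, $\nu$ and, where it appears, $\varepsilon$.

**Related integrands with unknown loadings.** Let $\lambda_1\ge\dots\ge\lambda_R>0$ sum to one. The integrands are
$$f_d=\sum_{j=1}^R\sqrt{\lambda_j}\,a_{dj}\,g_j,\qquad d=1,\dots,D,\tag{2}$$
where the $g_j\sim\mathcal{GP}(0,c)$ and $a_{dj}\sim\mathcal N(0,1)$ are independent and unobserved. Given the loadings, this is the separable model of Xi et al. with $B_{dd'}=\sum_j\lambda_ja_{dj}a_{d'j}$. The number $R$ is arbitrary and may exceed $D$.

An *algorithm* makes at most $n=ND$ evaluations $f_{d_t}(x_t)$ and returns estimates $\hat I_1,\dots,\hat I_D$. It may be randomised and nonlinear, may divide the budget unevenly, and may use $c$ and $\lambda$. Its design is *fixed* if the pairs $(d_t,x_t)$ are independent of the integrands, and *sequential* if each pair may depend on earlier values. Its *risk* is
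$$\frac1D\sum_{d=1}^D\mathbb E\big(\Pi[f_d]-\hat I_d\big)^2 .$$

Applying $Q_N$ to each integrand has risk of order $N^{-s}$. Multi-output BQ on this common grid returns the same estimates for every positive definite $B$, a property known as autokrigeability (Bonilla et al., 2008). We therefore call $N^s$ times the risk the *relative risk*. Its infima over the two classes of algorithms are denoted $G_{\rm fix}$ and $G_{\rm seq}$.

**Pilot rules.** Our upper bounds use the following procedure. Its parameters are integers $L,M$ and a finite family $\mathcal S$ of node sets.

1. Evaluate $f_1,\dots,f_L$ on $X_M$ and on the union of the sets in $\mathcal S$. Report $Q_M[f_d]$ for these integrands.
2. Choose $S\in\mathcal S$ and weights $w_x$ minimising $\sum_{d\le L}\big(Q_M[f_d]-\sum_{x\in S}w_xf_d(x)\big)^2$.
3. Apply the fitted rule to all other integrands.

This amounts to BQ with the empirical covariance of the pilot integrands as kernel. Fitting sparse rules to training integrands is an established technique in graphics and model reduction (An et al., 2008; Hernández et al., 2017).

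**Earlier work.** Developments since Xi et al. include active selection of information sources (Gessner et al., 2019) and error bounds for multilevel BQ with a given hierarchy (Li et al., 2023); see Mahsereci and Karvonen (2026) for a survey. Closest to our question are Chen et al. (2026) and Hvarfner et al. (2026). The former separate the gain of cokriging with known parameters from the penalty for estimating them. The latter bound the Fisher information for a task correlation. Those results concern given designs or parameter estimation, whereas ours concern the optimal integration error over all algorithms as $D$ grows.

Sequential design does not help for a linear problem with a Gaussian prior and a fixed budget (Traub et al., 1988), but (2) is a mixture of Gaussian priors. Heinrich (2023) found a gain from adaptation for parametric integration in a different setting, that of randomised algorithms on Sobolev balls.

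The link between sparse approximation and rate–distortion theory appears in Fletcher et al. (2006) and Jeong and Kim (2009). Our upper bound combines sparse regression codes (Venkataramanan et al., 2014) with a soft-covering argument (Song et al., 2016). Our lower bound uses sequential covers in the sense of Rakhlin et al. (2015), and the Taylor remainders of Whitney (1934).

## 3. Theoretical results

Two functions of the latent variances describe the optimal errors. The first is
$$\mathrm{tail}(u)=\sum_{j>u}\lambda_j .$$
The second is the distortion–rate function of $\mathcal N(0,\mathrm{diag}\,\lambda)$ (Cover and Thomas, 2006). For $b>0$ it is
$$\Delta(b)=\sum_j\min(\lambda_j,\theta),\quad\text{where $\theta$ solves}\quad \frac12\sum_j\log_+\frac{\lambda_j}{\theta}=b.\tag{3}$$
We will use the following assumptions.

- $(A_1)$ $D\ge N^{1+\varepsilon}$ for a fixed $\varepsilon>0$, and $N\ge N_0$, where $N_0=N_0(p,\nu,\varepsilon)$ is a sufficiently large constant.
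- $(A_2)$ $\nu$ is not an integer.

Assumption $(A_2)$ includes the usual choices $\nu=1/2,3/2,5/2$. No constant below depends on $R$ or $\lambda$. The proofs are in Appendix B.

**Theorem 1 (Fixed designs).** *Under $(A_1)$,*
$$C^{-1}\big(\mathrm{tail}(2N)+D^{-s}\big)\le G_{\rm fix}\le C\big(\mathrm{tail}(N/C)+(N/D)^s\big).$$

Thus a fixed design can remove the contribution of order $N$ latent functions, however many integrands are available. Our main result bounds what sequential design can add.

**Theorem 2 (Lower bound for sequential designs).** *Under $(A_2)$, for all $N\ge1$ and $D\ge2$,*
$$G_{\rm seq}\ge C^{-1}\Big(\Delta\big(CN\log(ND)\big)+D^{-s}\Big).$$
*For integer $\nu$, the same bound holds for algorithms whose nodes lie in a prescribed set of at most $(ND)^{K_0}$ points, with $C$ also depending on $K_0$.*

The theorem applies in particular to empirical and hierarchical Bayes combined with any acquisition function. Two stages suffice to match it.

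**Theorem 3 (Upper bound for sequential designs).** *Under $(A_1)$, for every $\nu>0$, there is a pilot rule with relative risk at most*
$$C\Big(\Delta\big(C^{-1}N\log D\big)+D^{-1/C}\Big).$$
*It does not use $\lambda$, and its nodes lie on two uniform grids with at most $D$ points in total.*

Under $(A_1)$ we have $\log(ND)\le2\log D$. The two bounds therefore differ only in constant factors, inside and outside $\Delta$, and in the exponent of the additive term.

The logarithm has a simple interpretation. Selecting one node among polynomially many candidates conveys order $\log D$ nats about the latent functions. The pilot rule uses this freedom to find local fluctuations of $g=(g_1,\dots,g_R)$ which happen to line up with the vector of latent quadrature errors.

For integer $\nu$, the $\nu$-th derivative of $g$ is a log-correlated field. An algorithm can then accumulate favourable fluctuations from many scales in a single finite difference.

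**Theorem 4 (Integer smoothness).** *Let $\nu\in\{1,2,\dots\}$ and $\lambda_j=1/R$. For every $D$, there is a sequential algorithm with at most $(\nu+2)D$ evaluations and risk at most $CR/\sqrt D$.*

Take $N\ge\nu+2$ fixed and $R=\lfloor D^{1/4}\rfloor$. Then $G_{\rm seq}\to0$ while $\Delta(CN\log(ND))\to1$, so $(A_2)$ cannot be dropped from Theorem 2. The algorithm uses extremely close nodes and exact values, and is intended as a counterexample rather than a numerical method.

## 4. Applications

**Latent functions of equal variance.** Let $\lambda_j=1/R$, so that $\Delta(b)=e^{-2b/R}$. For comparison, suppose first that the loadings are known and $R\le D$. Evaluating $R$ integrands on $X_{ND/R}$ then determines every integrand on that grid. This gives relative risk at most $C(R/D)^s$. With unknown loadings we have the following.

**Corollary 1.** *Let $\lambda_j=1/R$, and assume $(A_1)$ and $(A_2)$. Then*
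$$C^{-1}D^{-C\min(1,N/R)}\le G_{\rm seq}\le CD^{-\min(1,N/R)/C}.$$
*In particular, as $D\to\infty$, $G_{\rm seq}\to0$ if and only if $R=o(N\log D)$. Moreover, $G_{\rm fix}\ge C^{-1}$ whenever $R\ge4N$.*

This gives two polynomial separations. At $R=4N$, sequential design improves on every fixed design by a power of $D$. At $R=\lceil N\log D\rceil$, no algorithm improves on separate BQ by more than a constant factor, although known loadings would give a factor of order at least $(D/R)^s$.

**Polynomially decaying variances.** When $B$ has full rank and the latent variances follow a power law, we obtain the exact orders.

**Corollary 2.** *Assume $(A_2)$, and let $\lambda_j\propto j^{-1-\beta}$ with $\beta>0$ and $R\ge D$. There is $C=C(p,\nu,\beta)$ such that, for $N\ge C$ and $D\ge N^C$,*
$$G_{\rm fix}\asymp N^{-\beta},\qquad G_{\rm seq}\asymp(N\log D)^{-\beta}.$$
*The implied constants depend only on $p,\nu,\beta$.*

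Separate BQ has root mean squared error of order $N^{-\alpha/p}$. In this regime the best fixed design attains $N^{-\alpha/p-\beta/2}$, and the best algorithm attains $N^{-\alpha/p-\beta/2}(\log D)^{-\beta/2}$.

## 5. Conclusion

We have quantified how far sharing evaluations can improve on separate quadrature in model (2). Under $(A_1)$ and $(A_2)$, fixed designs are governed by the latent variance left after order $N$ dimensions are removed. Sequential designs are governed by the variance left after a description of order $N\log D$ nats.

The integrands in (2) are exchangeable. Side information about $B$, such as the camera angles in the rendering example of Xi et al., falls outside the lower bounds, and Section 4 shows that such information can be worth a power of $D$. We have counted only function evaluations, and the subset search behind Theorem 3 is exhaustive. An efficient replacement for this search, the sharp additive terms, and the exact threshold for integer $\nu$ remain open.

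## References

- Addario-Berry, L. and Maillard, P. The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.*, 2, 2020.
- An, S. S., Kim, T. and James, D. L. Optimizing cubature for efficient integration of subspace deformations. *ACM Trans. Graph.*, 27, 2008.
- Bonilla, E. V., Chai, K. M. A. and Williams, C. K. I. Multi-task Gaussian process prediction. *NIPS 20*, 2008.
- Briol, F.-X., Oates, C. J., Girolami, M., Osborne, M. A. and Sejdinovic, D. Probabilistic integration: a role in statistical computation? *Statist. Sci.*, 34, 2019.
- Chen, Z., Fan, J. and Wang, K. When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling. arXiv:2607.06832, 2026.
- Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- Fletcher, A. K., Rangan, S., Goyal, V. K. and Ramchandran, K. Denoising by sparse approximation: error bounds based on rate-distortion theory. *EURASIP J. Appl. Signal Process.*, 2006.
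- Gessner, A., Gonzalez, J. and Mahsereci, M. Active multi-information source Bayesian quadrature. *UAI*, 2019.
- Halko, N., Martinsson, P.-G. and Tropp, J. A. Finding structure with randomness. *SIAM Rev.*, 53, 2011.
- Heinrich, S. Randomized complexity of parametric integration and the role of adaption II. Sobolev spaces. arXiv:2306.13499, 2023.
- Hernández, J. A., Caicedo, M. A. and Ferrer, A. Dimensional hyper-reduction of nonlinear finite element models via empirical cubature. *Comput. Methods Appl. Mech. Engrg.*, 313, 2017.
- Hvarfner, C., Daulton, S., Balandat, M. and Bakshy, E. Pitfalls and remedies for multi-task Bayesian optimization. arXiv:2607.09073, 2026.
- Jeong, H. and Kim, Y.-H. Sparse linear representation. arXiv:0905.1990, 2009.
- Li, K., Giles, D., Karvonen, T., Guillas, S. and Briol, F.-X. Multilevel Bayesian quadrature. *AISTATS*, 2023.
- Mahsereci, M. and Karvonen, T. Bayesian quadrature. arXiv:2602.16218, 2026.
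- Novak, E. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
- Novak, E. and Triebel, H. Function spaces in Lipschitz domains and optimal rates of convergence for sampling. *Constr. Approx.*, 23, 2006.
- O'Hagan, A. Bayes–Hermite quadrature. *J. Statist. Plann. Inference*, 29, 1991.
- Rakhlin, A., Sridharan, K. and Tewari, A. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 161, 2015.
- Song, E. C., Cuff, P. and Poor, H. V. The likelihood encoder for lossy compression. *IEEE Trans. Inform. Theory*, 62, 2016.
- Stein, E. M. *Harmonic Analysis*. Princeton University Press, 1993.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.
- Traub, J. F., Wasilkowski, G. W. and Woźniakowski, H. *Information-Based Complexity*. Academic Press, 1988.
- Venkataramanan, R., Joseph, A. and Tatikonda, S. Lossy compression via sparse linear regression: performance under minimum-distance encoding. *IEEE Trans. Inform. Theory*, 60, 2014.
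- Whitney, H. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36, 1934.
- Xi, X., Briol, F.-X. and Girolami, M. Bayesian quadrature for multiple related integrals. *ICML*, 2018. arXiv:1801.04153.

## Appendix A. Additional Background

### A.1 Sobolev estimates

Write $\hat\ell(\xi)=\ell[x\mapsto e^{-i\xi\cdot x}]$. Then
$$\|\ell\|^2=(2\pi)^{-p}\int|\hat\ell(\xi)|^2(1+|\xi|^2)^{-\alpha}d\xi,$$
and the representer of $\ell$ in $\mathcal H$ has Fourier transform $\hat\ell(\xi)(1+|\xi|^2)^{-\alpha}$. For $0<\rho\le2\sqrt p$, a change of variables gives
$$\|v((\cdot-x)/\rho)\|_{\mathcal H}\le C\rho^{-\nu}\|v\|_{H^{\lceil\alpha\rceil}}.\tag{4}$$
In particular, suppose $u$ is supported in a ball of radius $\rho$ and $|\partial^\gamma u|\le a\rho^{-|\gamma|}$ for $|\gamma|\le\lceil\alpha\rceil$. Then
$$\|u\|_{\mathcal H}\le Ca\rho^{-\nu}.\tag{5}$$

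For $x\ne x'$, the derivatives of $c(x,x')$ of order $j\ge1$ are bounded by $C_j|x-x'|^{-j}$, and they decay rapidly at infinity (Stein, 1993, Ch. VI, §4). The representer of $\Pi$ is a constant minus $\int_{\mathbb R^p\setminus\mathcal X}c(\cdot,x')dx'$, so it is smooth in the interior of $\mathcal X$.

We fix a smooth function $0\le\varphi\le1$ which equals $1$ for $|x|\le1/4$ and $0$ for $|x|\ge1/2$.

### A.2 Gaussian facts

**(G1)** Suppose finitely many linear functionals of a Gaussian element are chosen sequentially and observed. The posterior is the same as if the realised functionals had been fixed in advance (Traub et al., 1988, Ch. 6).

**(G2)** Let $\Omega$ be an $L\times k$ standard Gaussian matrix. If $L\ge k+2$, then $\mathbb E\,\mathrm{tr}(\Omega^\top\Omega)^{-1}=k/(L-k-1)$. If $L\ge\max(4,2k)$, then $\mathbb P(\sigma_{\min}(\Omega)\le u\sqrt L)\le(2eu)^{L/2}$ for $u>0$ (Halko et al., 2011, Appendix A).

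**(G3)** Let a probability law have density $q$ with respect to $\mu=\mathcal N(0,I_R)$. It can be coupled with $\mu$ at mean squared Euclidean distance at most $2\int q\log q\,d\mu$ (Talagrand, 1996). By Jensen's inequality, this is at most $2\log\int q^2d\mu$.

## Appendix B. Proofs

For $v\in\mathbb R^R$, put $|v|_\lambda^2=\sum_j\lambda_jv_j^2$, and let $\mathrm{dist}_\lambda$ be the associated distance. Write $\Lambda=\mathrm{diag}\,\lambda$. For a finite set $S\subset\mathcal X$, define
$$\mathcal E(S)=\mathrm{dist}_\lambda^2\big(\Pi[g],\ \mathrm{span}\{g(x):x\in S\}\big).$$

### B.1 Reduction to the latent functions

**Lemma 1.** *Let $S_d$ be the set on which an algorithm evaluates $f_d$. Its risk is at least $D^{-1}\sum_d\mathbb E\,\mathcal E(S_d)$. It is also at least $C^{-1}n^{-s}$.*

*Proof.* Condition on the random seed throughout. Given $g$, the observations are linear functionals of the Gaussian loadings. By (G1), the conditional variance of $\Pi[f_d]$ given $g$ and the data is $\mathcal E(S_d)$. This proves the first bound.

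For the second, reveal the loadings, and reveal the whole vector $g(x_t)$ at every node. By (G1) and (1), the conditional variance of $\Pi[f_d]$ is at least $C^{-1}B_{dd}n^{-s}$. Finally, $\mathbb EB_{dd}=1$. ∎

**Lemma 2.** *Suppose the sets in $\mathcal S$ have at most $k$ points, and $L\ge\max(10,\,2k+2,\,2\log|\mathcal S|)$. Then the pilot rule has mean squared error at most $C\big(M^{-s}+\mathbb E\min_{S\in\mathcal S}\mathcal E(S)\big)$ on each integrand.*

*Proof.* For pilot integrands this follows from (1). Now condition on $g$, and let $A$ be the $L\times R$ matrix of pilot loadings. To a rule $Q$ supported on some $S\in\mathcal S$, associate $v_Q=\Lambda^{1/2}(Q_M-Q)[g]$. The fitted rule $\hat Q$ minimises $|Av_Q|$. On a new integrand, $Q_M-\hat Q$ has conditional mean square $|v_{\hat Q}|^2$.

The vectors $v_Q$ lie in a union of $|\mathcal S|$ subspaces, each of dimension at most $k+1$. Let $\sigma$ be the minimum of $|Av|$ over unit vectors in this union. By (G2),
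$$\mathbb P(\sigma\le u\sqrt L)\le\min\{1,(2e^2u)^{L/2}\}\le(2e^2u)^5,$$
so $\mathbb E\sigma^{-4}\le CL^{-2}$.

Let $v_*$ minimise $|v_Q|$. Then $|v_{\hat Q}|\le|Av_*|/\sigma$ and $\mathbb E|Av_*|^4=L(L+2)|v_*|^4$. The Cauchy–Schwarz inequality gives $\mathbb E(|v_{\hat Q}|^2\mid g)\le C|v_*|^2$. To finish, use the triangle inequality and $\mathbb E|(\Pi-Q_M)[g]|_\lambda^2\le CM^{-s}$. ∎

### B.2 Proof of Theorem 1

Let $S$ be a fixed set of $m$ nodes with BQ rule $Q$. Since $\Pi-Q$ is orthogonal to the evaluations on $S$,
$$\mathbb E\,\mathcal E(S)=\|\Pi-Q\|^2\;\mathbb E\,\mathrm{dist}_\lambda^2(y,V).\tag{6}$$
Here $y\sim\mathcal N(0,I_R)$, and $V$ is the column span of an independent $R\times m$ standard Gaussian matrix $\Omega$.

Given $V$, the last expectation equals $\mathrm{tr}(\Lambda(I-P))$ for an orthogonal projection $P$ of rank at most $m$. It is therefore at least $\mathrm{tail}(m)$. At least half of the integrands have $|S_d|\le2N$, so the lower bound follows from Lemma 1 and (1).

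For the upper bound, take $\mathcal S=\{X_{N/2}\}$, $L=N+2$ and $M=\lfloor ND/(2L)\rfloor\ge D/3$. This design is fixed and respects the budget. Put $m=|X_{N/2}|\ge N/C$ and $k=\min(R,\lfloor(m-1)/2\rfloor)$. Let $w$ be the vector of least norm for which $\Omega w$ agrees with $y$ in the first $k$ coordinates. By (G2), $\mathbb E|w|^2=k/(m-k-1)\le1$.

The remaining rows of $\Omega$ and coordinates of $y$ are independent of $w$. Hence $\mathbb E|y-\Omega w|_\lambda^2\le2\,\mathrm{tail}(k)$, as in the analysis of randomised range finding by Halko et al. (2011). Apply (6), (1) and Lemma 2. ∎

### B.3 Proof of Theorem 2

We first prove three deterministic lemmas under $(A_2)$. Put $k=\lfloor\nu\rfloor$ and $\vartheta=\min(\nu-k,\,k+1-\nu)>0$. Let $P_xF$ be the Taylor polynomial of $F$ of degree $k$ at $x$. For $|\gamma|\le k$ and $r=|x-y|>0$, define the *atoms*
$$\omega_x^\gamma[F]=\partial^\gamma F(x),\qquad \omega^\gamma_{x,y}[F]=r^{|\gamma|-\nu}\,\partial^\gamma(F-P_xF)(y).$$

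**Lemma 3 (Decomposition).** *Let $S\subset\mathcal X$ have at most $m$ points, $m\ge1$. Every unit functional in $\mathrm{span}\{\Pi,\delta_x:x\in S\}$ is a linear combination of $\Pi$ and at most $Cm$ atoms based at points of $S$, with all coefficients bounded by $Cm^C$.*

*Proof.* By (1), the coefficient of $\Pi$ is at most $Cm^{s/2}$ in absolute value. It therefore suffices to decompose $\ell\in\mathrm{span}\{\delta_x:x\in S\}$ with coefficients bounded by $Cm^C\|\ell\|$.

Take a Euclidean minimum spanning tree of $S$ with root $x_0$. Use the atoms $\omega^\gamma_{x_0}$, together with $\omega^\gamma_{x,y}$ for each parent $x$ and child $y$. By induction from the root, they span all derivative evaluations of order at most $k$ on $S$. Expand $\ell$ in these atoms.

Test the expansion on $(\cdot-x_0)^\gamma/\gamma!$, multiplied by a fixed cutoff equal to one near $\mathcal X$. Only $\omega_{x_0}^\gamma$ is nonzero on this function, so its coefficient is bounded by $C\|\ell\|$.

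Now fix an edge $(x,y)$ of length $r$. Let $S'$ consist of $y$ and its descendants. For $z\in S'$, put $d_z=\mathrm{dist}(z,S\setminus S')$. The tree path from $z$ to its nearest point in $S\setminus S'$ contains the edge $(x,y)$. By minimality of the tree, every edge on this path has length at most $d_z$. Hence
$$r\le d_z,\qquad |z-y|\le md_z.$$

Order $S'$ arbitrarily, and set
$$\varphi_z=\varphi\big((\cdot-z)/d_z\big),\qquad \chi_z=\varphi_z\prod_{z'<z}(1-\varphi_{z'}),\qquad F=\frac{(\cdot-y)^\gamma}{\gamma!}\sum_{z\in S'}\chi_z .$$
The sum equals one near $S'$ and zero near $S\setminus S'$. Thus $\omega^\gamma_{x,y}[F]=r^{|\gamma|-\nu}$, and every other atom in the expansion vanishes on $F$.

If the supports of $\varphi_z$ and $\varphi_{z'}$ meet, then $|d_z-d_{z'}|\le(d_z+d_{z'})/2$, so the two radii are within a factor of three. Derivatives of order $j\le\lceil\alpha\rceil$ of $(\cdot-y)^\gamma\chi_z$ are therefore bounded by $Cm^Cd_z^{|\gamma|-j}$. By (5) and $|\gamma|<\nu$,
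$$\|F\|_{\mathcal H}\le Cm^C\sum_{z\in S'}d_z^{|\gamma|-\nu}\le Cm^{C+1}r^{|\gamma|-\nu}.$$
The bound on the coefficient follows from $|\ell[F]|\le\|\ell\|\|F\|_{\mathcal H}$. ∎

**Lemma 4 (Continuity).** *All atoms have norm at most $C$. There is $\vartheta_1>0$ such that $\|\omega_x^\gamma-\omega_{x'}^\gamma\|\le C|x-x'|^{\vartheta_1}$, and*
$$\|\omega^\gamma_{x,y}-\omega^\gamma_{x',y'}\|\le C\delta^{\vartheta_1}$$
*whenever $|x-x'|,|y-y'|\le\delta|x-y|$ and $\delta\le1/4$.*

*Proof.* Let $E_j(w)=e^w-\sum_{l\le j}w^l/l!$. For $\omega=\omega^\gamma_{x,y}$,
$$\hat\omega(\xi)=r^{|\gamma|-\nu}(-i\xi)^\gamma e^{-i\xi\cdot x}E_{k-|\gamma|}\big(-i\xi\cdot(y-x)\big).\tag{7}$$
Hence $|\hat\omega(\xi)|\le Cr^{-\nu}\min\{(r|\xi|)^{k+1},(r|\xi|)^k\}$. For $T\ge1$, let $\mathcal A_T=\{\xi:T^{-1}\le r|\xi|\le T\}$. Since $k<\nu<k+1$, integration in polar coordinates gives
$$\int_{\mathbb R^p\setminus\mathcal A_T}|\hat\omega(\xi)|^2|\xi|^{-2\alpha}d\xi\le CT^{-2\vartheta}.\tag{8}$$
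Taking $T=1$ bounds the norm.

On $\mathcal A_T$, the gradient of (7) in $(x,y)$ is bounded by $Cr^{-\nu-1}T^{k+1}$ along the segment to $(x',y')$. Also $\int_{\mathcal A_T}|\xi|^{-2\alpha}d\xi\le C(rT)^{2\nu}$. The difference of the two atoms therefore has norm at most $C(T^{-\vartheta}+\delta T^{k+1+\nu})$. Take $T$ to be a small power of $1/\delta$.

For one-point atoms, use $|e^{-i\xi\cdot x}-e^{-i\xi\cdot x'}|\le2(|\xi||x-x'|)^{\vartheta_1}$ with $\vartheta_1\le\vartheta/2$. ∎

The next lemma says that an atom is almost uncorrelated with the data until its scale has been probed near its location.

**Lemma 5 (Unexplored scales).** *There is $\vartheta_2>0$ with the following property. Let $U\ge2$ and $0<r=|x-y|\le1/U$. Let $Y$ be a finite set such that $\{z\in Y:|z-x|\le Ur\}$ is empty or has diameter less than $r/U$. Then the projection of $\omega^\gamma_{x,y}$ onto $\mathrm{span}\{\delta_z:z\in Y\}$ has norm at most $CU^{-\vartheta_2}$.*

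*Proof.* Let $F$ be the representer of the atom. It suffices to find a function of norm at most $CU^{-\vartheta_2}$ which agrees with $F$ on $Y$.

For $T\ge1$, put $\chi_T(\zeta)=\varphi(\zeta/(4T))-\varphi(T\zeta)$, and define $F_1$ by $\hat F_1(\xi)=\chi_T(r\xi)\hat F(\xi)$. By (8), $\|F-F_1\|_{\mathcal H}\le CT^{-\vartheta}$. By (7), $F_1=r^\nu v((\cdot-x)/r)$, where
$$\hat v(\zeta)=(-i\zeta)^\gamma E_{k-|\gamma|}\big(-i\zeta\cdot(y-x)/r\big)\,(r^2+|\zeta|^2)^{-\alpha}\chi_T(\zeta).$$
This is supported in $1/(4T)\le|\zeta|\le2T$. Its derivatives of any fixed order are bounded by a constant times a fixed power of $T$, uniformly in $r$. Fourier inversion therefore gives $C_0=C_0(p,\nu)$ such that
$$(1+|z|)^{p+1}|\partial^{\gamma'} v(z)|\le CT^{C_0},\qquad |\gamma'|\le\lceil\alpha\rceil.\tag{9}$$

Let $Y'=(Y-x)/r$. Choose $z_0\in Y'$ with $|z_0|\le U$, or take $z_0=0$ if there is no such point. Put $P=P_{z_0}v$, $\varphi_1=\varphi(\cdot/U)$ and $\varphi_2=\varphi(U(\cdot-z_0)/4)$. The function
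$$\tilde v=v(1-\varphi_1)+P\varphi_1+(v-P)\varphi_1\varphi_2$$
equals $v$ where $|z|\ge U$ and where $|z-z_0|\le1/U$. In particular, it equals $v$ on $Y'$.

We bound the $\mathcal H$-norms of the three terms after the rescaling $u\mapsto r^\nu u((\cdot-x)/r)$.

- By (4) and (9), the first has norm at most $CT^{C_0}U^{-1}$.
- Before rescaling, the second has $j$-th derivatives bounded by $CT^{C_0}U^{k-j}$. By (5) at radius $Ur\le1$, its norm is at most $CT^{C_0}U^{k-\nu}$.
- Before rescaling, the third has $j$-th derivatives bounded by $CT^{C_0}U^{j-k-1}$, by Taylor's theorem. By (5) at radius $2r/U$, its norm is at most $CT^{C_0}U^{\nu-k-1}$.

Adding back $F-F_1$ gives an interpolant of norm at most $C(T^{-\vartheta}+T^{C_0}U^{-\vartheta})$. Take $T=U^{\vartheta/(C_0+\vartheta)}$. ∎

We now fix an algorithm. Let $\mathcal F_t$ be generated by its seed, all the loadings, and $g(x_1),\dots,g(x_t)$. Then $x_t$ is $\mathcal F_{t-1}$-measurable. Whenever a node is repeated or a query is unused, we reveal $g$ at a new point instead. We may thus assume that $X=\{x_1,\dots,x_n\}$ has $n$ distinct points and contains every $S_d$.

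Apply Gram–Schmidt to $\delta_{x_1},\dots,\delta_{x_n},\Pi$ to obtain orthonormal functionals $u_1,\dots,u_{n+1}$. Put $z_t=u_t[g]$. Append an independent $z_{n+2}\sim\mathcal N(0,I_R)$, and extend the filtration by $z_{n+1}$ and $z_{n+2}$. Each $u_t$ is $\mathcal F_{t-1}$-measurable. By (G1), each $z_t$ is standard Gaussian and independent of $\mathcal F_{t-1}$.

For a functional $\ell$, write
$$\pi(\ell)=\big(\langle\ell,u_1\rangle,\dots,\langle\ell,u_{n+1}\rangle,0\big).$$
Call a random vector $w\in\mathbb R^{n+2}$ *predictable* if each $w_t$ is $\mathcal F_{t-1}$-measurable. Let $\mathcal L$ be the random set of unit functionals lying in $\mathrm{span}\{\Pi,\delta_x:x\in S_d\}$ for some $d$ with $|S_d|\le2N$.

**Lemma 6 (Sequential cover).** *In either case of Theorem 2, for every $K\ge1$ there is a fixed family $\mathcal W$ of at most $n^{C_KN}$ predictable unit vectors with the following property. For every outcome and every $\ell\in\mathcal L$, some $w\in\mathcal W$ satisfies $|\pi(\ell)-w|^2\le n^{-K}$.*

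*Proof.* Assume first $(A_2)$. Let $U=n^{K_1}$, with $K_1$ a large integer to be chosen. We list random functionals $v$, each with a deterministic starting time $\tau$.

- At time $1$, list $\Pi$ and all atoms based on $U^{-2}\mathbb Z^p\cap\mathcal X$.
- At time $\tau\in\{2,\dots,n\}$, for each $\tau'<\tau$, list all two-point atoms based on
$$x_\tau+|x_\tau-x_{\tau'}|\,U^{-2}\big(\mathbb Z^p\cap[-3U^4,3U^4]^p\big).$$

The list has at most $Cn^2U^{8p}$ entries. An entry with starting time $\tau$ is $\mathcal F_{\tau-1}$-measurable. Hence $w^v_t=\mathbf 1\{t\ge\tau\}\pi(v)_t$ defines a predictable vector, and $|w^v|\le C$.

We claim that every atom $\omega$ based on $X$ satisfies
$$|\pi(\omega)-w^v|\le CU^{-\vartheta_3}\tag{10}$$
for some listed $v$, where $\vartheta_3=\min(\vartheta_1,\vartheta_2,1)$. For one-point atoms, and for $\omega_{x,y}^\gamma$ with $r>1/U$, this follows from Lemma 4 and the entries at time $1$.

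Otherwise, let $\tau$ be the first time at which the nodes within distance $Ur$ of $x$ have diameter at least $r/U$. This time exists because $x,y\in X$. Then $x_\tau$ and some earlier $x_{\tau'}$ lie within distance $Ur$ of $x$, and $\rho=|x_\tau-x_{\tau'}|\in[r/U,2Ur]$. Both $x$ and $y$ are within $2U^2\rho$ of $x_\tau$, and the corresponding grid has mesh at most $2r/U$. By Lemma 4, some entry $v$ with starting time $\tau$ satisfies $\|\omega-v\|\le CU^{-\vartheta_1}$. Moreover,
$$|\pi(\omega)-w^v|^2\le\sum_{t<\tau}\langle\omega,u_t\rangle^2+\|\omega-v\|^2 .$$
Lemma 5 with $Y=\{x_1,\dots,x_{\tau-1}\}$ bounds the sum. This proves (10).

Now form all linear combinations of at most $CN$ vectors $w^v$, with coefficients in $U^{-1}\mathbb Z\cap[-n^C,n^C]$. They are predictable, and there are at most $n^{C(1+K_1)N}$ of them. By Lemma 3 and (10), each $\pi(\ell)$ with $\ell\in\mathcal L$ is within $n^CU^{-\vartheta_3}$ of one of them. Choose $K_1$ so that this is at most $\delta=n^{-K}/8$.

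In the second case of Theorem 2, such a family is obtained directly. For every set $S$ of at most $2N$ prescribed nodes, take a $\delta$-net of the unit sphere of $\mathrm{span}\{\Pi,\delta_x:x\in S\}$ with at most $(3/\delta)^{2N+1}$ elements. Its elements $v$ are deterministic, so the vectors $\pi(v)$ are predictable.

It remains to normalise predictably. Given $w$ in either family, let $\tilde w_t$ have the sign of $w_t$ and satisfy
$$\tilde w_t^2=\min\Big(w_t^2,\ 1-\sum_{l<t}\tilde w_l^2\Big),\qquad t\le n+1.$$
Choose $\tilde w_{n+2}\ge0$ so that $|\tilde w|=1$. Then $\tilde w$ is predictable and $|w-\tilde w|^2\le\big||w|^2-1\big|$. We have $|\pi(\ell)|=1$ for $\ell\in\mathcal L$. Thus $|\pi(\ell)-w|\le\delta$ implies $|\pi(\ell)-\tilde w|^2\le2\delta^2+6\delta\le n^{-K}$. ∎

*Completion of the proof.* Take $K=s+2$. For $w\in\mathcal W$, put $Z_w=\sum_tw_tz_t$. For each $\xi\in\mathbb R^R$, the process
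$$\exp\Big(i\xi\cdot\sum_{l\le t}w_lz_l+\tfrac12|\xi|^2\sum_{l\le t}w_l^2\Big)$$
is a bounded martingale. Since $|w|=1$, it follows that $Z_w\sim\mathcal N(0,I_R)$.

Let $b=2\log(4|\mathcal W|)\le CN\log n$, and let $\theta$ be as in (3). Put $b'=\frac12\sum_j\log(1+\lambda_j/\theta)$. Then $b'\ge b$. Also $\theta b'\ge\Delta(b)/3$, because $\log(1+u)\ge(\log2)\min(u,1)$. Since $\mathbb E\exp(-|Z_w|_\lambda^2/(2\theta))=e^{-b'}$, Markov's inequality gives
$$\mathbb P\big(|Z_w|^2_\lambda\le\Delta(b)/3\big)\le e^{-b'/2}\le\frac1{4|\mathcal W|}.$$
A union bound yields $\mathbb E\min_w|Z_w|_\lambda^2\ge\Delta(b)/4$.

For $\ell\in\mathcal L$, we have $\ell[g]=\sum_t\pi(\ell)_tz_t$. Lemma 6 and the Cauchy–Schwarz inequality give
$$|\ell[g]|_\lambda^2\ge\tfrac12\min_w|Z_w|_\lambda^2-n^{-K}\sum_t|z_t|_\lambda^2 .$$
Consequently, $\mathbb E\inf_{\ell\in\mathcal L}|\ell[g]|_\lambda^2\ge\Delta(b)/8-n^{-s}$.

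Suppose $|S_d|\le2N$ and $Q$ is supported on $S_d$. Then $(\Pi-Q)/\|\Pi-Q\|\in\mathcal L$, so (1) gives
$$\mathcal E(S_d)\ge C^{-1}N^{-s}\inf_{\ell\in\mathcal L}|\ell[g]|_\lambda^2 .$$
This applies to at least half of the integrands. By Lemma 1, the relative risk is at least $C^{-1}(\Delta(b)/8-n^{-s})$. It is also at least $C^{-1}D^{-s}\ge C^{-1}n^{-s}$. A weighted sum of these two inequalities proves the theorem. ∎

### B.4 Proof of Theorem 3

We first treat an ideal dictionary of independent Gaussian vectors.

**Lemma 7.** *Let $y$, $z_{t,i}$ $(t\le J,\ i\le W)$ and $z'_1,\dots,z'_m$ be independent $\mathcal N(0,I_R)$ vectors. Put $V=\mathrm{span}\{z'_l\}$ and $Z_{\mathbf i}=J^{-1/2}\sum_tz_{t,i_t}$ for $\mathbf i\in\{1,\dots,W\}^J$. For $W\ge2$,*
$$\mathbb E\min_{\mathbf i}\mathrm{dist}_\lambda^2(y-Z_{\mathbf i},V)\le4\Delta\big(\tfrac14J\log W\big)+\frac{8J}{m\sqrt W}.$$

*Proof.* Let $b=\frac14J\log W$, and let $\theta$ be as in (3). Put $\delta_j=\min(1,\theta/\lambda_j)$ and $\rho_j=\sqrt{1-\delta_j}$. Draw $\mathbf i$ uniformly, and set $y'_j=\rho_j(Z_{\mathbf i})_j+\sqrt{\delta_j}\,\zeta_j$ with independent standard normal $\zeta_j$. Then
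$$\mathbb E|y'-Z_{\mathbf i}|_\lambda^2=2\sum_j\lambda_j(1-\rho_j)\le2\Delta(b).$$

Let $q$ be the density of $y'$ given the $z_{t,i}$, with respect to $\mu=\mathcal N(0,I_R)$. By Mehler's formula, the density of $\mathcal N(\rho z,1-\rho^2)$ relative to $\mathcal N(0,1)$ is $\sum_l\rho^lH_l(z)H_l(\cdot)$, where the $H_l$ are the orthonormal Hermite polynomials.

Two independent uniform indices agree in a fraction $o$ of their positions, where $Jo\sim\mathrm{Bin}(J,1/W)$. Given the indices, the corresponding vectors $Z$ have coordinatewise correlation $o$. Therefore
$$\mathbb E\int q^2d\mu=\mathbb E\prod_j\frac1{1-\rho_j^2o}\le\mathbb Ee^{2bo}=\Big(1+\frac{\sqrt W-1}{W}\Big)^J\le e^{J/\sqrt W}.$$
The first inequality uses convexity of $o\mapsto-\log(1-\rho_j^2o)$ and $\sum_j\log(1/\delta_j)=2b$.

Apply (G3) conditionally on the $z_{t,i}$, and then Jensen's inequality. This couples $y'$ with a vector $y$ of conditional law $\mu$ such that $\mathbb E|y-y'|^2\le2J/\sqrt W$. In particular, $y$ is independent of the $z_{t,i}$. Taking the $z'_l$ independent of everything else gives the joint law in the statement.

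Finally, for fixed $v\in\mathbb R^R$,
$$\mathbb E\,\mathrm{dist}_\lambda^2(v,V)\le\mathbb E\Big|v-\frac1m\sum_l(v\cdot z'_l)z'_l\Big|_\lambda^2=\frac{|v|^2+|v|_\lambda^2}{m}\le\frac{2|v|^2}m .$$
Use this with $v=y-y'$ in the decomposition $y-Z_{\mathbf i}=(y'-Z_{\mathbf i})+(y-y')$. ∎

*The rule.* Take
$$L=\lceil N\log D\rceil,\qquad M=\lfloor ND/(4L)\rfloor\asymp D/\log D .$$
Let $\mathcal S$ consist of all subsets of $X_M\cup X_{N/4}$ with $\lfloor N/2\rfloor$ points. Put $\eta=\varepsilon/(2+2\varepsilon)$, so that $N\le D^{1-2\eta}$.

For $N_0$ large, we have $L\le D$ and $N\le|X_M|\le M\le D/2$. The pilot stage and the remaining integrands each cost at most $ND/2$ evaluations. Since $|\mathcal S|\le D^{N/2}$, Lemma 2 applies. Also $(N/M)^s\le CD^{-1/C}$. It remains to bound $\mathbb E\min_S\mathcal E(S)$.

*An almost orthonormal dictionary.* Let $h\asymp M^{-1/p}$ be the mesh of $X_M$, and put $\rho=D^{-(1-\eta/2)/p}$. For $N_0$ large, $h/\rho\le D^{-\eta/(3p)}$. Let $q$ be an integer to be chosen in terms of $p,\nu,\varepsilon$, and set
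$$J=\Big\lfloor\frac N{4(q+1)}\Big\rfloor,\qquad W=\lceil D^\eta\rceil .$$

Any $JW+N\le3D^{1-\eta}$ balls of radius $\rho$ contain at most $CD^{-\eta/2}M$ points of $X_M$ in total. We can therefore select greedily $JW$ points of $X_M\cap[1/4,3/4]^p$ at distance at least $\rho$ from one another and from $X_{N/4}$.

At each selected point, take the $q$-th forward difference with step $h$ in the first coordinate. Normalise these functionals to have unit norm, and label them $\psi_{t,i}$ for $t\le J$ and $i\le W$. For $N_0$ large, $qh\le\rho/4$ and each functional uses $q+1$ points of $X_M$.

Before normalisation, each difference has norm at least $C^{-1}h^\nu$. This follows by restricting its Fourier integral to $h\xi_1\in[\pi/2,\pi]$ and $h|\xi|\le2\pi$. The derivative bounds in A.1 now show that
$$|\langle\psi_{t,i},\ell\rangle|\le C_qh^{-2\nu}(h/\rho)^q$$
whenever $\ell$ is another $\psi$, or $\Pi$, or $\delta_x$ with $x\in X_{N/4}$.

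Let $E=\mathrm{span}\{\Pi,\delta_x:x\in X_{N/4}\}$. A unit element of $E$ has coefficients at most $CN^{C_1}$, with $C_1=C_1(p,\nu)$. For $\Pi$ this follows from (1). For $\delta_x$ it then follows by testing against a bump at the grid scale and using (5).

Since $N$ and $1/h$ are at most $D$, we can choose $q$ so large that all inner products between distinct $\psi$'s, and the norms of their projections onto $E$, are at most $CD^{-2}$. Project the $\psi$'s onto $E^\perp$. Their Gram matrix is then within $C/D$ of the identity in operator norm. Multiplying by its inverse square root gives orthonormal functionals $\tilde\psi_{t,i}\in E^\perp$ with
$$\|\tilde\psi_{t,i}-\psi_{t,i}\|\le C/D.$$

*The error.* Put $\sigma=\|\Pi-Q_{N/4}\|\le CN^{-s/2}$, and define
$$y=\sigma^{-1}(\Pi-Q_{N/4})[g],\qquad z_{t,i}=\tilde\psi_{t,i}[g],\qquad V=\mathrm{span}\{g(x):x\in X_{N/4}\}.$$
By orthogonality, these have the joint law in Lemma 7, with $m=|X_{N/4}|\ge N/C$.

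For each $\mathbf i$, the grid $X_{N/4}$ and the nodes of $\psi_{1,i_1},\dots,\psi_{J,i_J}$ lie in one member of $\mathcal S$. Hence
$$\min_{S\in\mathcal S}\mathcal E(S)\le2\sigma^2\Big(\min_{\mathbf i}\mathrm{dist}_\lambda^2(y-Z_{\mathbf i},V)+\sum_{t,i}\big|(\psi_{t,i}-\tilde\psi_{t,i})[g]\big|_\lambda^2\Big).$$
The last sum has mean at most $C/D$. Since $J\log W\ge C^{-1}N\log D$ and $J/m\le C$, Lemma 7 completes the proof. ∎

### B.5 Proof of Theorem 4

We embed an approximate branching random walk in $g$ and search it greedily. For greedy search in such trees, see Addario-Berry and Maillard (2020).

*The tree.* Work on the first coordinate axis, and write $c(t)=c(0,te_1)$. Define
$$\nabla_{x,h}=h^{-\nu}\sum_{l=0}^\nu(-1)^{\nu-l}\binom\nu l\delta_{(x+lh)e_1}.$$
The function $c(t)$ is a positive multiple of $|t|^\nu K_\nu(|t|)$, where $K_\nu$ is the modified Bessel function. For integer $\nu$, its series expansion shows that $c^{(2\nu-1)}$ is absolutely continuous and that
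$$(-1)^\nu c^{(2\nu)}(t)=\kappa\log(1/|t|)+O(1)$$
on bounded intervals, for some $\kappa>0$.

A divided difference is an average of derivatives. Let $\zeta,\zeta'$ be independent sums of $\nu$ uniform variables on $[0,1]$. These are bounded and have bounded densities. Thus, for $x,x'\in[0,1]$ and $h,h'\in(0,1]$,
$$\begin{aligned}\langle\nabla_{x,h},\nabla_{x',h'}\rangle&=(-1)^\nu\,\mathbb E\,c^{(2\nu)}(x-x'+h\zeta-h'\zeta')\\&=-\kappa\log\max(h,h',|x-x'|)+O(1).\end{aligned}\tag{11}$$
Inner products of $\nabla_{x,h}$ with point evaluations are uniformly bounded, because $|\hat\nabla_{x,h}(\xi)|\le|\xi|^\nu$.

Let $L=M=\lfloor\sqrt D/C_2\rfloor$, with $C_2$ a large constant. Put $L'=\max(10,2\nu+4)$. We may assume $L\ge\max(R,L')$, since otherwise the zero estimate satisfies the claimed bound.

For a binary word $\sigma$ of length $t\le L$ and small $h>0$, put
$$x_\sigma=\sum_{l\le t}\sigma_lh^l,\qquad \nabla_\sigma=\nabla_{x_\sigma,h^{t+1}},\qquad V_\sigma=\frac{\nabla_\sigma[g]}{\sqrt{\kappa\log(1/h)}}.$$
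By (11), as $h\to0$ with $D$ fixed,
$$\mathrm{Cov}(V_\sigma,V_{\sigma'})\to(1+|\sigma\wedge\sigma'|)I_R,$$
where $\sigma\wedge\sigma'$ is the longest common prefix. In the limit, the root value and the increments along all edges are independent standard Gaussian vectors. They are also independent of $y=Q_M[g]$.

*The search.* Evaluate $f_1,\dots,f_L$ on $X_M$. Starting at the root, repeatedly move to the child $\sigma$ with the larger value of $\sum_{d\le L}Q_M[f_d]\nabla_\sigma[f_d]$. Stop at a leaf $\sigma_*$ of depth $L$. If $A$ is the $L\times R$ matrix of loadings, each step selects the larger value of $v\cdot V_\sigma$, where $v=A^\top Ay/L$.

Consider the limiting law, and condition on $A$ and $y$. The selected increments are independent, with mean $v/(\sqrt\pi|v|)$ and covariance at most $I_R$. Therefore
$$\mathbb E\Big|v-\frac{\sqrt\pi|v|}LV_{\sigma_*}\Big|^2\le\frac{\pi(L+1)R}{L^2}\,\mathbb E|v|^2.$$
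We also have
$$\mathbb E|y-v|^2=\frac{R+1}L\,\mathbb E|y|^2,\qquad \mathbb E|v|^2\le3\,\mathbb E|y|^2\le CR.$$
Since $|\cdot|_\lambda^2=|\cdot|^2/R$, these bounds give
$$\mathbb E\,\mathrm{dist}_\lambda^2\big(y,\mathrm{span}\{V_{\sigma_*}\}\big)\le CR/L.\tag{12}$$

The squared distance in (12) is a function of $(A,y,(V_\sigma))$ which is continuous almost everywhere under the limiting law. It is bounded by $|y|_\lambda^2$, whose law does not depend on $h$. Hence (12) also holds, with twice the constant, for some sufficiently small $h>0$. Fix such an $h$. The $\nu+1$ nodes $S$ of $\nabla_{\sigma_*}$ then satisfy $\mathbb E\,\mathcal E(S)\le C(R/L+M^{-s})$.

*The estimates.* Report $Q_M[f_d]$ for the first $L$ integrands. On the others, run the pilot rule with $\mathcal S=\{S\}$ and $L'$ new pilot integrands. Their loadings are independent of $(g,S)$, so the proof of Lemma 2 applies after conditioning on $(g,S)$. Since $s>1$, the risk is at most $C(R/L+M^{-s})\le CR/\sqrt D$.

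The number of evaluations is at most $(L+L')M+2(\nu+1)L^2+(\nu+1)D$. This is at most $(\nu+2)D$ when $C_2$ is large enough. ∎

### B.6 Proofs of Corollaries 1 and 2

For Corollary 1, substitute $\Delta(b)=e^{-2b/R}$ into Theorems 2 and 3. If $R\ge4N$, then $\mathrm{tail}(2N)\ge1/2$, and Theorem 1 gives the last assertion.

For Corollary 2, apply the theorems with $\varepsilon=1$. For $2\le k\le R$, the level $\theta=\lambda_k$ in (3) has rate
$$\frac{1+\beta}2\sum_{j\le k}\log(k/j)\asymp k,$$
and distortion $k\lambda_k+\mathrm{tail}(k)\asymp k^{-\beta}$. By monotonicity, $\Delta(u)\asymp\mathrm{tail}(u)\asymp u^{-\beta}$ for $C\le u\le R/C$.

All arguments of $\Delta$ and $\mathrm{tail}$ in Theorems 1–3 lie in this range, since $R\ge D\ge N^2$ and $N$ is large. The additive terms are $O((N\log D)^{-\beta})$ once $D$ exceeds a sufficiently large fixed power of $N$. ∎
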